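# Community Sensing without Ground Truth: Every Bounded Mechanism Can Fail, but Private Ranks Support an Accurate Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**—In community sensing, self-interested agents decide what to measure, bear the cost, and send reports that nobody can verify. We ask whether payments based on these reports can support an accurate map. We assume risk-neutral agents with a common prior, drawn independently from one population given the state of the world, who each reply once.

We first fix any bounds on the number of agents, the size of payments and the number of different messages the center can send. We construct an environment, with a continuum of sensing options and arbitrarily cheap honest measurements, in which every exact equilibrium of every such mechanism gives an estimate almost no better than using no data. We then show that an unbounded set of messages and stakes removes the obstacle. Our mechanism privately gives each agent a random integer rank and asks for one value from a finite set. It needs three or more agents and a bound on the cost of honest sensing. In every environment it has an equilibrium whose reports are jointly distributed almost exactly like honest ones, at a fixed total payment arbitrarily close to that bound per agent. Individual payments are unbounded and can be negative, and inaccurate equilibria also exist.

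**Index Terms**—Mechanism design, peer prediction, information acquisition, game theory, participatory sensing.

## 1 INTRODUCTION

A city that wants a detailed map of its air quality can pay residents to operate sensors. It then gives up control of two things. It cannot see whether a report matches what the sensor showed. It also cannot see what the sensor was exposed to: the owner chooses where to put it and how to maintain it, and some choices are cheaper than others.

Faltings, Li and Jurca [4] addressed both issues with the Peer Truth Serum. They observed that the center needs an accurate map, and that untruthful reports can help to produce one. They also proposed to let agents select their own measurements, guided by the same payments. Their convergence argument assumes that private beliefs already lie between the public map and the truth, and their analysis of self-selection assumes accurate reference reports. This leaves the underlying question open. When all agents choose both what to measure and what to report, can any mechanism without ground truth support an accurate map?

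Previous work shows that cheap alternative signals create bad equilibria, which may pay better than the truthful one [6]. We show that the good equilibria can be missing altogether, and then how to restore them.

- **Bounded mechanisms can fail completely (Theorem 2).** Suppose that the number of agents, the payments and the number of possible messages from the center are bounded, and each agent replies once. Then there is an environment in which every exact equilibrium is almost useless for estimating the quantity of interest. This holds for sequential mechanisms, arbitrary report formats, and mixed or asymmetric equilibria, even if the center knows the environment.

- **Private ranks support honest statistics (Theorem 1).** There is a mechanism with a fixed number $n\ge3$ of agents and single-value reports that has, in every environment, an equilibrium whose data are arbitrarily close to honest data in total variation. It places no condition such as informedness or self-prediction on beliefs. Its ranks and individual payments are unbounded, but its total payment is fixed.

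Both results are for risk-neutral agents with a common prior who are independent given the state. For binary reports they give a sharp contrast. Judge a mechanism by the squared error of its best equilibrium in its worst environment. With finitely many messages from the center, this error is at least $1/4$, which is achieved by ignoring the agents. With countably many, it comes arbitrarily close to the $1/(4n)$ of an honest sample average, or below it.

Section 2 gives the model and Section 3 reviews earlier schemes. Section 4 introduces the new mechanism, and Section 5 proves the impossibility. Sections 6 and 7 give examples and discuss implementation.

## 2 THE SETTING

The world is in a random state $\omega$. Each agent has a private *type* from a countable set, which describes its equipment, location and background knowledge. Given $\omega$, types are independent and identically distributed. The state may include anything that affects many agents at once, such as the weather or yesterday's map.

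An agent privately selects a *sensing option* $w$ from a compact metric space and receives an observation $o$ from a finite set. The distribution of $o$ depends on the state, the type and $w$, and is continuous in $w$. Given these, observations are independent across agents. The option has a cost that depends on the type and is nonnegative, bounded and continuous in $w$.

A *plan* is a pair $(w,f)$, where the rule $f$ maps observations to replies. A *strategy* $\sigma$ assigns to each type a distribution over plans. We write $C(\sigma)$ for its expected cost.

The center is interested in reports from a set $V$ of $N$ values, such as pollution levels or pairs of a location and a level. For a strategy with replies in $V$, let $\mu^\sigma_\omega$ be the distribution of the report in state $\omega$. One such strategy, $\sigma^\circ$, is called *honest*. It describes how the center would like sensors to be placed and read. The *true distribution* is $Q=\mu^{\sigma^\circ}$.

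All these ingredients together form an *environment*, which is common knowledge among the agents. We assume that $C(\sigma^\circ)\le c$, where $c>0$ is known to the center.

**Definition 1:** In a *mechanism*, the center draws a random seed, independent of the environment, and approaches agents $1,\dots,n$ in order. It sends agent $i$ a private message $h_i$ that depends on the seed and on earlier replies. The agent then chooses a plan, observes, and sends one reply from a standard Borel space. Payments and the published estimate are measurable functions of the seed and the replies.

The mechanism is *$(n,M,B)$-bounded* if each $h_i$ has at most $M$ possible values and all payments lie in $[-B,B]$.

The message can carry a public map. If it does not depend on earlier replies, the agents can act simultaneously. Agents maximize expected payment minus cost, and *equilibrium* means exact Bayes–Nash equilibrium.

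For state-dependent vectors in $\mathbb R^V$ we use

$$\langle x,y\rangle=E\sum_{s\in V}x_\omega(s)y_\omega(s),\qquad \|x\|^2=\langle x,x\rangle .$$

The strategies with replies in $V$ form a compact, metrizable, convex set under weak convergence for each type. The maps $\sigma\mapsto\mu^\sigma$ and $\sigma\mapsto C(\sigma)$ are affine, and they are continuous by dominated convergence.

## 3 INCENTIVE SCHEMES WITHOUT GROUND TRUTH

### 3.1 Mechanisms for a given observation

Peer prediction [9] makes truthful reporting an equilibrium when the center knows the agents' beliefs. The Bayesian Truth Serum [13] and its robust version [20] replace this knowledge with an additional report. Multi-task mechanisms [2], [8], [18] replace it with statistics across tasks. With one task and one reported value, no payment rule is strictly truthful for all beliefs [15].

The Peer Truth Serum [3], [4] aims at an accurate aggregate instead. It pays $1/R(s)$ when a report $s$ matches a reference, where $R$ is the public map. Radanovic and Faltings [16] obtain an equilibrium with only $O(\log n)$ untruthful reports in expectation, given limited knowledge of beliefs. This is the closest predecessor of Theorem 1. It assumes that each agent is handed a single signal, whereas we allow arbitrary background knowledge and a costly choice among signals.

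### 3.2 Agents that choose what to observe

Gao, Wright and Leyton-Brown [6] show that for every mechanism that does not know the signal distribution, a cheap second signal can make the truthful equilibrium Pareto dominated. This is the closest predecessor of Theorem 2. Frongillo, Kash and Monroe [5] study how reporting thresholds drift under standard mechanisms when signals are richer than reports. Yu and Zhang [21] restore truthfulness when the center can sample the cheap signals itself.

In particular coordination games, information costs are known to concentrate attention on a subset of sources [12] and to eliminate equilibria [11]. Theorem 2 establishes such an effect for all bounded mechanisms and all their equilibria.

### 3.3 Hierarchical schemes

De Alfaro et al. [1] check each level of workers against the next, with a trusted supervisor at the top. Self-resolving prediction markets [19] stop at a random time and use the last forecast as the reference. Our hierarchy has no top, and its overlapping ranks follow the information structure of Rubinstein's electronic mail game [17].

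We also borrow two devices. Payments that combine a bonus and a penalty for agreement appear in [2], where the penalty uses other tasks. Balancing the budget by subtracting another agent's score appears in [9].

## 4 RANKED AGREEMENT

The mechanism rewards an agent for agreeing with a peer of the next rank, and charges it for agreeing with a peer of its own rank.

**Definition 2:** *Ranked Agreement* has $n\ge3$ agents and constants $a$, $b>0$ and $K\ge2$. Let $p=K^{-3}$.

1. The center secretly draws $J\in\{0,1,\dots\}$ with $Pr(J=j)=(1-p)p^j$. By independent fair coins, it gives each agent rank $J$ or rank $J+1$. Each agent is told only its own rank.
2. Each agent $i$ reports a value $s_i\in V$.
3. Let $\pi_0=1$, let $\pi_j=p/(1+p)$ for $j\ge1$, and let $b_j=2bK^j/\pi_j$. With indices modulo $n$, set
   - $\tau_i=b_J$ if $s_i=s_{i+1}$, agent $i$ has rank $J$ and agent $i+1$ has rank $J+1$;
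   - $\tau_i=-b_J$ if $s_i=s_{i+1}$ and both have rank $J$;
   - $\tau_i=0$ otherwise.
4. Agent $i$ is paid $a+\tau_i-\tau_{i+1}$.

An agent of rank $J+1$ has no influence on its own payment, but no agent knows that it is in this position. For an agent of rank $j$, the probability that $J=j$ is $\pi_j$.

A value is profitable to report when it is rarer in the agent's own rank than in the next. This is the helpful reporting of [4], with the agent's own rank in the role of the map.

### 4.1 The response of one rank

In a symmetric profile, all agents of rank $j$ use the same strategy $\sigma_j$. We write $\mu_j=\mu^{\sigma_j}$ and $\beta_j=bK^j$.

**Definition 3:** A strategy $\sigma$ is a *stable response* to a state-dependent distribution $m$ at stake $\beta$ if, for all strategies $\sigma'$,

$$\beta\,\langle m-\mu^\sigma,\ \mu^{\sigma'}-\mu^\sigma\rangle\le C(\sigma')-C(\sigma). \tag{1}$$

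**Proposition 1:** A symmetric profile is an equilibrium if and only if every $\sigma_j$ is a stable response to $\mu_{j+1}$ at stake $\beta_j$.

*Proof:* As $n\ge3$, agent $i$ cannot affect $\tau_{i+1}$. Suppose it has rank $j$ and uses $\sigma'$. With probability $\pi_j$ we have $J=j$, and its peer is then equally likely to have rank $j$ or $j+1$. Ranks are independent of the state, and the two reports are independent given the state and the ranks. Hence the expected value of $\tau_i$ is

$$\tfrac12\pi_jb_j\langle\mu_{j+1}-\mu_j,\mu^{\sigma'}\rangle=\beta_j\langle\mu_{j+1}-\mu_j,\mu^{\sigma'}\rangle .$$

Condition (1) says that $\sigma'=\sigma_j$ maximizes this amount minus $C(\sigma')$. □

A stable response is a proximal step in the sense of Moreau [10]. The next proposition adapts the standard properties of such steps.

**Proposition 2:** For every $m$ and $\beta>0$, a stable response exists. Every stable response $\sigma$ satisfies

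$$\|\mu^\sigma-Q\|^2\le\|m-Q\|^2+2c/\beta, \tag{2}$$

$$C(\sigma)\le c+\tfrac{\beta}{4}\|m-Q\|^2. \tag{3}$$

If $\tilde\sigma$ is a stable response to $\tilde m$ at the same stake, then

$$\|\mu^\sigma-\mu^{\tilde\sigma}\|\le\|m-\tilde m\|. \tag{4}$$

*Proof:* By compactness, some $\sigma$ minimizes $\frac\beta2\|\mu^\sigma-m\|^2+C(\sigma)$. The derivative of this function along the segment from $\sigma$ to any $\sigma'$ is nonnegative at $\sigma$, which is (1).

Now let $\sigma$ be any stable response, and put $x=m-\mu^\sigma$ and $y=\mu^\sigma-Q$. Taking $\sigma'=\sigma^\circ$ in (1) gives

$$\beta\langle x,y\rangle\ge C(\sigma)-c\ge-c .$$

Thus $\|x+y\|^2\ge\|y\|^2+2\langle x,y\rangle\ge\|y\|^2-2c/\beta$, which is (2). Since $\langle x,y\rangle\le\|x+y\|^2/4$, we also obtain (3).

Finally, apply (1) to $\sigma$ with the alternative $\tilde\sigma$, and to $\tilde\sigma$ with the alternative $\sigma$. Adding the two inequalities gives

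$$\|\mu^\sigma-\mu^{\tilde\sigma}\|^2\le\langle m-\tilde m,\ \mu^\sigma-\mu^{\tilde\sigma}\rangle ,$$

and (4) follows from the Cauchy–Schwarz inequality. □

By (2), a rank never amplifies the error of the rank above it. It adds an error of its own, but these additions have a finite sum. We write

$$\eta_j=\sum_{k\ge j}\frac{2c}{\beta_k}=\frac{2cK}{(K-1)\beta_j}\le\frac{4c}{b}.$$

### 4.2 An accurate equilibrium

**Theorem 1:** Let $a=c+c/(2(K-1))$. In every environment of Section 2 with $C(\sigma^\circ)\le c$, Ranked Agreement has a symmetric equilibrium with the following properties.

1. For every rank $j$, $\|\mu_j-Q\|^2\le\eta_j$.
2. The joint distribution of the state and all $n$ reports is within total variation distance $n\sqrt{Nc/b}$ of the one produced by honest agents.
3. The normalized histogram $R$ of the reports satisfies
$$E\sum_s\big(R(s)-Q_\omega(s)\big)^2\le\frac{1-1/N}{n}+\frac{4c}{b}.$$
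4. The center pays exactly $na$ in every outcome. Before learning its type and rank, each agent expects a payment that covers its expected cost.

*Proof:* For each integer $T$, let ranks $T$ and above use $\sigma^\circ$. For $j=T-1,\dots,0$ in turn, let $\sigma^T_j$ be a stable response to the report distribution of rank $j+1$ at stake $\beta_j$. By (2), this profile satisfies the bounds in item 1.

By compactness and a diagonal argument, there is a sequence $T\to\infty$ along which every $\sigma_j^T$ converges to some $\sigma_j$. For fixed $j$ and $\sigma'$, condition (1) is preserved under limits of the strategies of ranks $j$ and $j+1$. By Proposition 1 the limit is an equilibrium, and item 1 passes to the limit.

For item 2, condition on the state and the ranks. The reports are then independent, so the distance between the joint distributions is at most the sum of the $n$ individual distances. By Cauchy–Schwarz, each of these has expectation at most $\frac12\sqrt{N\eta_0}\le\sqrt{Nc/b}$.

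Under the same conditioning, the variances of the entries of $R$ sum to at most $(1-1/N)/n$. By convexity, the squared bias of $R$ is at most the average squared bias of the $n$ reports, whose expectation is at most $\eta_0$. This proves item 3.

For item 4, the terms $\tau_i$ cancel in the total payment. They are integrable because $pK<1$, and they have equal expectations by symmetry. So each agent expects to receive $a$. By (3),

$$C(\sigma_j)\le c+\tfrac14\beta_j\eta_{j+1}=a. \qquad\square$$

Item 2 lets the center use any environmental model it likes. With $b=Ncn^2/\delta^2$, every method of building a map from the reports, judged by any loss in $[0,1]$, has an expected loss within $\delta$ of its loss on honest data. The theorem does not say that individual reports are truthful.

### 4.3 The other equilibria

The mechanism does not know which strategy we call honest. Theorem 1 therefore gives an equilibrium near every strategy of cost at most $c$, including useless ones. The same is true of any mechanism with this guarantee. For Ranked Agreement, what separates these equilibria is the behavior expected of very high ranks.

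**Proposition 3:** Every symmetric equilibrium satisfies

$$\|\mu_j-Q\|^2\le\eta_j+\liminf_{k\to\infty}\|\mu_k-Q\|^2\quad\text{for all } j .$$

All symmetric equilibria in which this lower limit is zero have the same distributions $\mu_j$.

Suppose further that, whenever agent $i+1$ has rank $J+1$, the center computes $\tau_i$ with probability $\epsilon>0$ from an independent trusted sample of $Q_\omega$ in place of $s_{i+1}$. Then symmetric equilibria exist, and all of them satisfy $\|\mu_j-Q\|^2\le\eta_j$.

*Proof:* The first claim follows by summing (2). If the lower limit is zero in two equilibria, then $\mu_k\to Q$ in both. By (4), their distance at rank $j$ is at most their distance at any higher rank, and so it is zero.

With trusted samples, rank $j$ responds to $(1-\epsilon)\mu_{j+1}+\epsilon Q$. Existence follows as in Theorem 1, and (2) becomes

$$\|\mu_j-Q\|^2\le(1-\epsilon)^2\|\mu_{j+1}-Q\|^2+2c/\beta_j .$$

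We iterate this inequality and use $\|\mu_k-Q\|^2\le2$. □

Neither the stakes nor the error bound depend on $\epsilon$.

## 5 SENSOR SELF-SELECTION DEFEATS BOUNDED MECHANISMS

One would prefer a mechanism that does not need infinitely many ranks. We now show that no bounded mechanism offers any nontrivial guarantee in all environments.

### 5.1 An environment with many sources

There are $D$ sources of pollution, whose emissions $g=(g_1,\dots,g_D)$ are independent standard normal variables. The state is $g$, and all agents have the same type.

A sensing option is a vector $w$ in the closed unit ball of $\mathbb R^D$, which gives the exposure of the sensor to each source. The sensor receives

$$y=w\cdot g+\sqrt{1-|w|^2}\,\xi ,$$

where $\xi$ is its own standard normal noise. It shows $o\in\{0,1\}$ with probability $\phi_o(y)$, where

$$\phi_1(y)=\frac1{1+e^{-Ly}},\qquad\phi_0=1-\phi_1,$$

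and $L>0$ is a constant. The option costs $\sum_d\lambda_dw_d^2$, where $\lambda_1,\dots,\lambda_D$ are distinct numbers in $[c/2,c]$. We write $\Lambda$ for the diagonal matrix with these entries.

The center cares about total pollution. An honest agent uses $e=(1,\dots,1)/\sqrt D$ and reports what it sees. This costs at most $c$, and $Q_g(1)=\phi_1(e\cdot g)$.

### 5.2 Equilibria sense only a few sources

Fix an $(n,M,B)$-bounded mechanism and any equilibrium. Let $z_i=(h_i,w_i,f_i)$ be the message and plan of agent $i$, and let $U_i$ be its payment.

Payments can depend on a sensor's exposure only through its correlation with other sensors. This gives the optimality condition a linear form.

**Proposition 4:** There are random variables $\gamma_{ik}$ with $|\gamma_{ik}|\le L^2$, and bounded functions $\nu_i(z_i)\ge0$, such that almost surely

$$(\Lambda+\nu_i)\,w_i=\tfrac12\sum_{k\ne i}E\big[U_i\gamma_{ik}\,w_k\mid z_i\big]. \tag{5}$$

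*Proof:* For $o\in\{0,1\}^n$, let $P_o$ be the distribution of the seed and of $z_1,\dots,z_n$ when the sensors are forced to show the readings $o$. Given $g$, the actual distribution of the readings, the seed and the $z_k$ is

$$\Big(\prod_kPr(o_k\mid g,w_k)\Big)\,dP_o . \tag{6}$$

Averaging over $g$ turns the product into

$$F_o(w_1,\dots,w_n)=E\,\Psi_o(y),\qquad\Psi_o(y)=\prod_k\phi_{o_k}(y_k)>0 .$$

Here $y$ is a centered Gaussian vector with unit variances and covariances $w_k\cdot w_l$ for $k\neq l$.

We use the Gaussian interpolation formula [14]. If $y(t)$ is centered Gaussian with a covariance matrix $\Gamma(t)$ that is affine in $t\in[0,1]$, and $\Psi$ is smooth with bounded derivatives, then

$$\frac{d}{dt}E\,\Psi(y(t))=\tfrac12\sum_{k,l}\Gamma'_{kl}\,E\,\partial_k\partial_l\Psi(y(t)),$$

with one-sided derivatives at the endpoints. When $w_i$ moves along the segment toward another option $w'$, the variances stay equal to one. So the initial derivative of $F_o$ is

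$$F_o\sum_{k\ne i}\gamma_{ik}\,(w'-w_i)\cdot w_k,\qquad\text{where }\ \gamma_{ik}=\frac{E\,\partial_i\partial_k\Psi_o(y)}{F_o}.$$

Since $|\phi_{o_k}'|\le L\phi_{o_k}$, we have $|\gamma_{ik}|\le L^2$.

Hold the message $h_i$ and the rule $f_i$ fixed. Nobody else observes $w_i$, so under $P_o$ it has no effect on the seed, the replies or the other plans. It enters the expected payment only through $F_o$. The derivative above is bounded, so we may differentiate under the integral. The conditional expected payment of agent $i$ then has derivative $(w'-w_i)\cdot G_i$, where

$$G_i=\sum_{k\ne i}E[U_i\gamma_{ik}w_k\mid z_i].$$

In equilibrium, the chosen plan is almost surely optimal given the message. Hence

$$(w'-w_i)\cdot(G_i-2\Lambda w_i)\le0$$

for all $w'$ in the ball. This means that $G_i-2\Lambda w_i=2\nu_iw_i$ for some $\nu_i\ge0$, with $\nu_i=0$ when $|w_i|<1$. In both cases $\nu_i=\frac12w_i\cdot(G_i-2\Lambda w_i)$, which is a bounded measurable function of $z_i$. □

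Let $S$ be the set of sources $d$ for which $w_{i,d}\ne0$ with positive probability for some agent $i$. Equation (5) makes the cost of each such source an eigenvalue of one and the same operator. We count these eigenvalues by a classical trace argument, used in a similar form in [7].

**Proposition 5:** $|S|\le n^2MB^2L^4/c^2$, whatever the value of $D$.

*Proof:* Let $X$ be the real Hilbert space of tuples $x=(x_1(z_1),\dots,x_n(z_n))$ with finite squared norm $\sum_iE\,x_i^2$. Define two operators on $X$ by

$$(Ax)_i=\tfrac12\sum_{k\ne i}E[U_i\gamma_{ik}\,x_k\mid z_i],\qquad(\nu x)_i=\nu_ix_i .$$

We first bound the Hilbert–Schmidt norm of $A$. Let $i<k$. Given $h_k$, agent $k$ draws its plan independently of $z_i$. The joint distribution of $(z_i,z_k)$ therefore has density

$$\rho=\frac{Pr(h_k\mid z_i)}{Pr(h_k)}$$

with respect to the product of its marginals. The integral of $\rho^2$ under this product is

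$$\sum_h\frac{E\big[Pr(h_k=h\mid z_i)^2\big]}{Pr(h_k=h)}\le\sum_h\frac{E\big[Pr(h_k=h\mid z_i)\big]}{Pr(h_k=h)}\le M,$$

where $h$ ranges over the messages of positive probability. The blocks $(i,k)$ and $(k,i)$ of $A$ are integral operators whose kernels are at most $BL^2\rho/2$ in absolute value. Summing over the blocks gives

$$\|A\|_{HS}^2\le n^2MB^2L^4/4 .$$

For $d\in S$, the tuple $x^d=(w_{1,d},\dots,w_{n,d})$ is a nonzero element of $X$. Coordinate $d$ of (5) reads

$$(A-\nu)\,x^d=\lambda_d\,x^d .$$

The $\lambda_d$ are distinct, so these vectors span a subspace of dimension $|S|$ that is invariant under $A-\nu$. Let $u_1,\dots,u_{|S|}$ be an orthonormal basis of it. We compute the trace of $A-\nu$ on this subspace and use $\nu\ge0$:

$$\frac{c}{2}|S|\le\sum_{d\in S}\lambda_d=\sum_l\langle(A-\nu)u_l,u_l\rangle_X\le\sum_l\|Au_l\|_X\le\sqrt{|S|}\,\|A\|_{HS}.$$

Thus $|S|\le4\|A\|_{HS}^2/c^2$. □

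### 5.3 The impossibility result

**Theorem 2:** For all $n$, $M$, $B$ and all $c,\delta>0$, there is an environment with $V=\{0,1\}$ and honest cost at most $c$ that has the following property. In every equilibrium of every $(n,M,B)$-bounded mechanism, the published estimate $\hat Q$ satisfies

$$E\big(\hat Q-Q_\omega(1)\big)^2\ge\tfrac14-\delta .$$

*Proof:* Take the environment of Section 5.1 with $L=1/\delta$ and $D\ge n^2MB^2/(8c^2\delta^7)$.

Almost surely, all the vectors $w_k$ vanish outside $S$. Since $F_o>0$, this also holds almost surely under every $P_o$. So (6) depends on $g$ only through $g_S=(g_d)_{d\in S}$, and $\hat Q$ is independent of $g$ given $g_S$. With $Y=e\cdot g$, its mean squared error is therefore at least

$$E\,\mathrm{Var}\big(\phi_1(Y)\mid g_S\big)=\mathrm{Var}\,\phi_1(Y)-\mathrm{Var}\,E[\phi_1(Y)\mid g_S].$$

The variable $Y$ is standard normal, $\phi_1(Y)$ has mean $1/2$, and $\phi_0\phi_1=\phi_1'/L$ has integral $1/L$. Hence

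$$\mathrm{Var}\,\phi_1(Y)=\tfrac14-E[\phi_0(Y)\phi_1(Y)]\ge\tfrac14-\frac1{L\sqrt{2\pi}}\ge\tfrac14-\frac\delta2 .$$

The conditional expectation $E[\phi_1(Y)\mid g_S]$ is an $(L/4)$-Lipschitz function of $\sum_{d\in S}g_d/\sqrt D$, which has variance $|S|/D$. By Proposition 5, the variance of the conditional expectation is at most

$$\frac{L^2|S|}{16D}\le\frac{n^2MB^2L^6}{16c^2D}\le\frac\delta2 . \qquad\square$$

The environment is chosen before the mechanism, so knowing it does not help the center. The theorem covers the Peer Truth Serum run for any fixed number of rounds, and schemes that ask for probability forecasts and pay bounded scores.

It also covers finitely many independent tasks, if each agent selects its options for all tasks before observing and their costs add up. In that case $F_o$ is a product over tasks, and the proof applies to each task separately.

We can now state the contrast announced in the introduction.

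**Corollary 1:** Fix $n\ge3$, $c>0$ and replies in $V=\{0,1\}$. Define the error of a mechanism as the supremum, over environments with honest cost at most $c$, of the infimum over equilibria of $E(\hat Q-Q_\omega(1))^2$. Every mechanism with finitely many messages, whose payments are integrable for each vector of replies, has error at least $1/4$. Ranked Agreement has error at most $1/(4n)+2c/b$.

*Proof:* With finitely many messages, there are finitely many transcripts of messages and replies. The distribution of the seed given the transcript does not depend on the strategies. Replacing each payment by its expectation given the transcript therefore leaves the equilibria unchanged and makes the mechanism bounded. Theorem 2 then applies for every $\delta$.

The second claim is item 3 of Theorem 1 with $\hat Q=R(1)$, since the two values contribute equal errors. □

## 6 EXAMPLES

### 6.1 Ranked Agreement with a costly measurement

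Suppose that $Q_\omega(1)$ is $\frac12+\Delta$ or $\frac12-\Delta$, with equal probability. An agent can draw one sample at cost $c$, or observe nothing for free. Let $K=2$ and $b\Delta^2\ge c$.

Suppose that rank $j$ measures and reports truthfully with probability $\alpha_j$, and otherwise reports a coin flip. Any report made without measuring has an expected score $\tau_i$ of zero. A truthful measurement has expected score $2\beta_j\Delta^2(\alpha_{j+1}-\alpha_j)$, and when this is nonnegative no other use of the measurement does better. The score equals the cost for

$$\alpha_j=1-\frac{c}{\beta_j\Delta^2},$$

so these probabilities form an equilibrium. For $\Delta=0.2$, $c=1$ and $b=250$ we obtain:

| rank $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\alpha_j$ | 0.9 | 0.95 | 0.975 | 0.9875 |

Each rank works only because the next one works slightly harder, so the chain cannot be closed into a loop. When $\Delta^2=c/b$, rank 0 does not measure at all and $\|\mu_0-Q\|^2=2c/b$. The bound $4c/b$ in Theorem 1 is thus tight up to a factor of two.

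### 6.2 The Peer Truth Serum with many sources

Consider two agents in the environment of Section 5.1. They report their readings truthfully and are paid by the Peer Truth Serum with a uniform public map. If the peer uses $w$, the expected reward for using $w'$ is an increasing function of $w\cdot w'$. By the first-order condition, the best $w'$ satisfies

$$w'_d=\frac{\gamma\,w_d}{\lambda_d+\nu}$$

for some $\gamma>0$ and $\nu\ge0$.

Against an honest peer, the agent therefore shifts its exposure toward the cheaper sources. We can have $w'=w$ only when $w$ has at most one nonzero coordinate, however large the reward. In such a profile both agents tell the truth, but they are measuring at most one of the $D$ sources.

## 7 DESIGNING AN IMPLEMENTATION

The parameters of Ranked Agreement have separate roles. The constant $K$ determines the budget: $K=2$ costs $1.5c$ per report, and the cost tends to $c$ as $K$ grows. The constant $b$ determines accuracy and does not affect the budget. For a histogram, $b=4cn/\delta$ adds at most $\delta/n$ to the worst-case error of honest sampling.

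The price of accuracy is risk for the agents. Payments have finite variance, since $pK^2<1$, but they can be large and negative. Some growth of stakes is unavoidable for any mechanism. In the environment of Section 6.1, replacing a measurement by a coin flip changes its distribution by $\Delta$ in total variation. This changes the expectation of a payment in $[-B,B]$ by at most $2B\Delta$. If $B<c/(2\Delta)$, nobody measures, and every estimate has squared error at least $\Delta^2$.

Our guarantee relies on risk neutrality, a common prior and the privacy of ranks. It does not cover collusion, or agents who withdraw after learning their type or rank. The impossibility relies on exact optimization over a continuum of options. It does not apply to agents who ignore small gains.

## 8 CONCLUSIONS

Faltings, Li and Jurca proposed to judge incentives by the accuracy of the map and to leave the choice of measurements to the community. We have shown that these two goals can conflict for every bounded mechanism. Arbitrarily small sensing costs can confine all exact equilibria to a bounded number of sources, however many contribute to the quantity of interest.

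An unbounded hierarchy of private ranks reconciles the two goals for risk-neutral agents with a common prior. It supports an equilibrium with nearly honest statistics, using one value per agent and a fixed budget close to the known bound on the cost of honest sensing. We leave open whether a nontrivial guarantee for all environments is possible with bounded individual payments and infinitely many messages.

## REFERENCES

[1] L. de Alfaro, M. Faella, V. Polychronopoulos and M. Shavlovsky. Incentives for Truthful Evaluations. arXiv:1608.07886, 2016.

[2] A. Dasgupta and A. Ghosh. Crowdsourced Judgement Elicitation with Endogenous Proficiency. In *Proc. International World Wide Web Conference (WWW)*, pp. 319–330, 2013.

[3] B. Faltings, R. Jurca and G. Radanovic. Peer Truth Serum: Incentives for Crowdsourcing Measurements and Opinions. arXiv:1704.05269, 2017.

[4] B. Faltings, J. J. Li and R. Jurca. Incentive Mechanisms for Community Sensing. *IEEE Transactions on Computers*, 63(1):115–128, 2014.

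[5] R. Frongillo, I. Kash and M. Monroe. Peer Prediction with More Signals than Reports. arXiv:2503.16280, 2025.

[6] X. A. Gao, J. R. Wright and K. Leyton-Brown. Incentivizing Evaluation via Limited Access to Ground Truth: Peer-Prediction Makes Things Worse. arXiv:1606.07042, 2016.

[7] M. Hansmann. An Eigenvalue Estimate and Its Application to Non-Selfadjoint Jacobi and Schrödinger Operators. *Letters in Mathematical Physics*, 98:79–95, 2011.

[8] Y. Kong. Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks. In *Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 2020.

[9] N. Miller, P. Resnick and R. Zeckhauser. Eliciting Informative Feedback: The Peer-Prediction Method. *Management Science*, 51:1359–1373, 2005.

[10] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[11] S. Morris and M. Yang. Coordination and Continuous Stochastic Choice. *Review of Economic Studies*, 89(5):2687–2722, 2022.

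[12] D. P. Myatt and C. Wallace. Endogenous Information Acquisition in Coordination Games. *Review of Economic Studies*, 79(1):340–374, 2012.

[13] D. Prelec. A Bayesian Truth Serum for Subjective Data. *Science*, 306(5695):462–466, 2004.

[14] R. Price. A Useful Theorem for Nonlinear Devices Having Gaussian Inputs. *IRE Transactions on Information Theory*, 4(2):69–72, 1958.

[15] G. Radanovic and B. Faltings. A Robust Bayesian Truth Serum for Non-Binary Signals. In *Proc. AAAI Conference on Artificial Intelligence*, 2013.

[16] G. Radanovic and B. Faltings. Partial Truthfulness in Minimal Peer Prediction Mechanisms with Limited Knowledge. In *Proc. AAAI Conference on Artificial Intelligence*, 2018.

[17] A. Rubinstein. The Electronic Mail Game: Strategic Behavior under "Almost Common Knowledge". *American Economic Review*, 79(3):385–391, 1989.

[18] V. Shnayder, A. Agarwal, R. Frongillo and D. C. Parkes. Informed Truthfulness in Multi-Task Peer Prediction. In *Proc. ACM Conference on Economics and Computation (EC)*, 2016.

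[19] S. Srinivasan, E. Karger and Y. Chen. Self-Resolving Prediction Markets for Unverifiable Outcomes. arXiv:2306.04305, 2023.

[20] J. Witkowski and D. C. Parkes. A Robust Bayesian Truth Serum for Small Populations. In *Proc. AAAI Conference on Artificial Intelligence*, 2012.

[21] F.-Y. Yu and Y. Zhang. Speakeasy: Auditing Cheap Signals in Peer Prediction. arXiv:2612.31719, 2026.
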